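# AN ELEMENTARY PROOF OF THE MULTIVARIATE BAHADUR–KIEFER REPRESENTATION FOR INDEPENDENT UNIFORM MARGINALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Deheuvels' (2009) multivariate Bahadur–Kiefer limit law for $d$ independent uniform samples, with its exact constant, for every $d\ge1$. The proof rests on the scalar and Chung laws of the iterated logarithm and on the inequalities of Bernstein and Maclaurin. It uses no Gaussian approximation and no functional limit law, and it yields Kiefer's theorem as the case $d=1$. Pairwise independence of the coordinates is enough.

## 1. Introduction

### 1.1. An outline of the result

Let $\mathbf U_i=(U_i(1),\dots,U_i(d))$, $i\ge1$, be independent and identically distributed [i.i.d.] random vectors whose coordinates are uniform on $(0,1)$. Denote by $G_{n;k}$ the empirical distribution function of $U_1(k),\dots,U_n(k)$. Put $Q_{n;k}(t)=\inf\{x:G_{n;k}(x)\ge t\}$ for $0<t\le1$, and $Q_{n;k}(0)=Q_{n;k}(0+)$. The marginal *empirical* and *quantile processes* are
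$$\alpha_{n;k}(t)=n^{1/2}(G_{n;k}(t)-t),\qquad \beta_{n;k}(t)=n^{1/2}(Q_{n;k}(t)-t).$$
For $\mathbf t=(t_1,\dots,t_d)\in[0,1]^d$, set $w_k(\mathbf t)=\prod_{j\ne k}t_j$, an empty product being $1$.

The following law, for independent coordinates, is the main result of Deheuvels [3, Theorem 1.1], where it arises in the study of the empirical copula process. (In [3, (1.2)], the index $k$ of the last factor is misprinted as $j$.) The case $d=1$ is due to Kiefer [11].

**Theorem 1.1.** *Let $d\ge1$, and let the coordinates of $\mathbf U_1$ be independent, or merely pairwise independent. Then, almost surely,*
$$\begin{aligned}\limsup_{n\to\infty}\ &\frac{n^{1/4}}{(\log n)^{1/2}(\log\log n)^{1/4}}\sup_{\mathbf t\in[0,1]^d}\Big|\sum_{k=1}^d w_k(\mathbf t)\{\alpha_{n;k}(t_k)+\beta_{n;k}(t_k)\}\Big|\\ &=2^{-\frac14}d^{\frac34}\,\frac{(d-\frac34)^{d-\frac34}}{(d-\frac12)^{d-\frac12}}.\end{aligned}\tag{1.1}$$

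The only earlier proof for $d\ge2$ known to us is that of [3]. It starts from known results on the oscillation modulus and from a vector version of Finkelstein's functional law of the iterated logarithm [7]. It then refers to Shorack's proof of Kiefer's theorem [12], which relies on the Hungarian construction, and ends with a constrained maximization in $2d$ variables. For $d=1$, a sharper, self-normalized law was established by Deheuvels and Mason [4], and Einmahl [6] proved its lower bound without strong approximations. Recently, Ahidar-Coutrix [1] treated a different multivariate problem, on directional quantiles, by Bernstein's inequality, conditioning and Poissonization.

Our main simplification is to apply the Cauchy–Schwarz inequality to the sum in (1.1) before passing to the limit. After normalization, the square of each remainder $\alpha_{n;k}+\beta_{n;k}$ is asymptotically at most $|\alpha_{n;k}|$. The problem is thereby reduced to the sums $\sum_k\pm\alpha_{n;k}(t_k)$, which obey the *scalar* law of the iterated logarithm [LIL]. Maclaurin's inequality then gives the constant as the maximum of a function of one variable. This removes both the functional law and the constrained maximization. The two estimates of increments that we need are proved directly, which removes the Hungarian construction.

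The other ideas are classical. The inversion in Lemma 1.2, and the plan of matching a LIL with a law for increments, follow [12]. Lemma 1.1 is a known consequence of [7], where one also finds the passage from scalar to vector laws by projection. Lemma 2.1 is a case of Stute's upper bound for the oscillation modulus [13]. Lemma 2.2 is a signed, local variant of his lower bound, obtained by the usual Poissonization (compare [5]). All four lemmas are proved below.

In §1.2, we express the remainder as an increment of the empirical process. Two standard inequalities are recalled in §2.1, the increments are estimated in §2.2, and Theorem 1.1 is proved in §2.3.

### 1.2. Some basic properties of empirical and quantile processes

Until §2.3, we consider a single i.i.d. uniform sequence $U_1,U_2,\dots$ and drop the index $k$. For $n\ge3$, set
$$h_n=\Big(\frac{2\log\log n}{n}\Big)^{1/2},\qquad r_n=(nh_n\log n)^{1/2},$$
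so that $r_n\to\infty$ and $r_n=o(nh_n)$. Define
$$S_n(t)=n(G_n(t)-t),\qquad f_n(t)=\frac{S_n(t)}{nh_n},\qquad R_n(t)=\frac{n^{1/2}\{\alpha_n(t)+\beta_n(t)\}}{r_n}.$$
All intervals $I=(s,t]$ lie in $[0,1]$. We write $S_n(I)=S_n(t)-S_n(s)$, $|I|=t-s$, and
$$\omega_n(\delta)=\sup_{|I|\le\delta}|S_n(I)|.$$
In almost sure statements, the $o(1)$ terms may depend on the sample point. We use two classical laws, due to Hartman and Wintner [10] and to Chung [2], respectively.

**Fact 1.** If $X_1,X_2,\dots$ are i.i.d., bounded and centered, with variance $\sigma^2\ge0$, then $\limsup_n(nh_n)^{-1}\sum_{i\le n}X_i=\sigma$ almost surely.

**Fact 2.** Almost surely, $\limsup_n\sup_{0\le t\le1}|f_n(t)|=1/2$.

In particular, the functions $f_n$ are almost surely uniformly bounded.

**Lemma 1.1.** *Almost surely,*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{|s-t|\le\delta}|f_n(t)-f_n(s)|=0.$$

**Proof.** Divide $(0,1]$ into $m$ equal cells, and let $I=(u,u+1/m]$ be one of them. The successive observations that fall in $I$, rescaled to $(0,1]$, form an i.i.d. uniform sequence. Let $S'_n$ be the analogue of $S_n$ for this sequence. If $\nu_n$ of the first $n$ observations fall in $I$, then
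$$S_n(u+v/m)-S_n(u)=S'_{\nu_n}(v)+vS_n(I)\qquad\text{for }0\le v\le1.$$
Since $\nu_n/n\to1/m$, Fact 2 for $S'$ and Fact 1 for $S_n(I)$ give, almost surely,
$$\limsup_{n\to\infty}\sup_{t\in I}|f_n(t)-f_n(u)|\le\tfrac12m^{-1/2}+m^{-1/2}.$$
An increment of $f_n$ over a distance at most $1/m$ is a signed sum of at most three such differences. Let $m\to\infty$. □

**Lemma 1.2.** *Almost surely, uniformly in $t\in[0,1]$,*
$$R_n(t)=\frac{S_n(t)-S_n(Q_n(t))}{r_n}+o(1),\qquad Q_n(t)=t-h_n\{f_n(t)+o(1)\}.\tag{1.2}$$

**Proof.** The observations are almost surely distinct, so $|nG_n(Q_n(t))-nt|\le1$. Equivalently,
$$|n(Q_n(t)-t)+S_n(Q_n(t))|\le1.$$
This gives the first relation, and also $Q_n(t)=t-h_n\{f_n(Q_n(t))+o(1)\}$. As the $f_n$ are uniformly bounded, $Q_n(t)-t\to0$ uniformly. By Lemma 1.1, we may then replace $f_n(Q_n(t))$ by $f_n(t)$. □

## 2. Strong limit laws

### 2.1. Two inequalities

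The first is the maximal form of Bernstein's inequality (see, e.g., [8]). The second is a case of Maclaurin's inequality (see [9, Theorem 52]).

**Fact 3.** If $X_1,\dots,X_N$ are i.i.d. and centered, with $|X_i|\le1$ and variance at most $v$, then, for $z>0$,
$$\mathbb P\Big(\max_{n\le N}\Big|\sum_{i\le n}X_i\Big|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2(Nv+z)}\Big).$$

**Fact 4.** If $y_1,\dots,y_d\ge0$ have arithmetic mean $\bar y$, then $\sum_k\prod_{j\ne k}y_j\le d\,\bar y^{\,d-1}$, with the convention $0^0=1$.

### 2.2. Local increments

**Lemma 2.1.** *Almost surely, uniformly for $x$ in bounded subsets of $[0,\infty)$,*
$$\omega_n(xh_n)\le\{\sqrt x+o(1)\}\,r_n.\tag{2.1}$$

**Proof.** Since $\omega_n$ is nondecreasing and $\sqrt x$ is continuous, it suffices to treat each fixed rational $x>0$. Let $N$ run through the integers $\lfloor e^{\sqrt l}\rfloor$, $l\ge2$. The ratio of consecutive terms tends to $1$, and $\sum_NN^{-\delta}<\infty$ for every $\delta>0$.

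Fix $\gamma,y>0$, and let $\mathcal I_N$ be a nonrandom family of $O(N^\gamma)$ intervals, each of length at most $yh_N$. By Fact 3, for $c>0$,
$$\mathbb P\Big(\max_{n\le N}\max_{I\in\mathcal I_N}|S_n(I)|\ge cr_N\Big)\le N^{\gamma-c^2/(2y)+o(1)}.$$
The Borel–Cantelli lemma gives, almost surely,
$$\max_{n\le N}\max_{I\in\mathcal I_N}|S_n(I)|\le\{\sqrt{2\gamma y}+o(1)\}\,r_N.\tag{2.2}$$
Fix $\varepsilon>0$. We apply (2.2) to two families.

(a) The intervals of length at most $(x+2\varepsilon)h_N$ with endpoints in $\varepsilon h_N\mathbb Z$. There are $O(1/h_N)=O(N^{1/2})$ of them, so the constant in (2.2) is $\sqrt{x+2\varepsilon}$.

(b) The intervals of length at most $2\varepsilon h_N$ with endpoints in $N^{-1}\mathbb Z$. There are $O(N^2)$ of them, so the constant is $\sqrt{8\varepsilon}$.

The bound for (b) extends to *all* intervals $I$ with $|I|\le\varepsilon h_N$. Indeed, for large $N$, we have $I^-\subseteq I\subseteq I^+$, where $I^\pm$ are in (b) or empty, and their lengths differ from $|I|$ by at most $2/N$. Hence $S_n(I^-)-2\le S_n(I)\le S_n(I^+)+2$ for $n\le N$.

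Given $n$, take the first $N\ge n$, so that $h_N/h_n\to1$ and $r_N/r_n\to1$. Round both endpoints of an interval of length at most $xh_n$ down to $\varepsilon h_N\mathbb Z$. For large $n$, the resulting interval is in (a) or empty, and each endpoint has moved by at most $\varepsilon h_N$. Therefore, almost surely,
$$\limsup_{n\to\infty}\omega_n(xh_n)/r_n\le\sqrt{x+2\varepsilon}+2\sqrt{8\varepsilon}.$$
Let $\varepsilon\downarrow0$ along a sequence. □

The next lemma shows that (2.1) is attained, with a positive sign, near any given interior point. It holds along the whole sequence of integers, so it can later be used along a subsequence that depends on the sample.

**Lemma 2.2.** *Fix $\tau\in(0,1)$ and $x>0$. Almost surely, there are points $s_n\to\tau$ such that*
$$\liminf_{n\to\infty}\frac{S_n(s_n)-S_n(s_n-xh_n)}{r_n}\ge\sqrt x.\tag{2.3}$$

**Proof.** Starting at $\tau$, place $m_n=\lfloor n^{1/2}/\log n\rfloor$ consecutive intervals of length $xh_n$. Their total length tends to $0$, so they lie in $[0,1]$ for large $n$. Let $I_n$ be the first of them that maximizes $S_n(I)$, and let $s_n$ be its right endpoint. Then $s_n\to\tau$.

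Fix $0<c<\sqrt x$, and let $Z$ be Poisson with mean $\mu=nxh_n$. Note that $\sqrt\mu=o(r_n)$ and $r_n=o(\mu)$. By Stirling's formula, uniformly over the integers $j\in[\mu+cr_n,\ \mu+cr_n+\sqrt\mu]$,
$$\mathbb P(Z=j)=\frac{1+o(1)}{\sqrt{2\pi\mu}}\exp\Big(-(1+o(1))\frac{(j-\mu)^2}{2\mu}\Big)=\mu^{-1/2}\,n^{-c^2/(2x)+o(1)}.$$
Summing over these $j$, we get $p_n:=\mathbb P(Z\ge\mu+cr_n)\ge n^{-c^2/(2x)+o(1)}$.

For a Poisson process of rate $n$ on $[0,1]$, the counts in our $m_n$ intervals are independent copies of $Z$. This process has exactly $n$ points with probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$. Conditionally on that event, its counts are distributed as those of $U_1,\dots,U_n$. Consequently,
$$\mathbb P(S_n(I_n)<cr_n)\le e\sqrt n\,(1-p_n)^{m_n}\le e\sqrt n\,\exp\big(-n^{(1-c^2/x)/2+o(1)}\big).$$
The right-hand side is summable in $n$. Apply the Borel–Cantelli lemma, and let $c\uparrow\sqrt x$ along a sequence. □

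### 2.3. Proof of Theorem 1.1

We restore the index $k$. Set
$$g(\rho)=d^{3/4}\rho^{d-3/4}(1-\rho)^{1/4},\qquad \tau=\frac{d-\frac34}{d-\frac12}.$$
Differentiating $\log g$ shows that $\tau$ maximizes $g$ on $[0,1]$. The right-hand side of (1.1) equals $2^{1/4}g(\tau)$. Since
$$n^{1/2}/r_n=2^{-1/4}n^{1/4}(\log n)^{-1/2}(\log\log n)^{-1/4},$$
we have to prove that, almost surely,
$$\limsup_{n\to\infty}\sup_{\mathbf t\in[0,1]^d}|T_n(\mathbf t)|=g(\tau),\qquad\text{where }T_n(\mathbf t)=\sum_{k=1}^dw_k(\mathbf t)R_{n;k}(t_k).\tag{2.4}$$

Apply Fact 1 to $X_i=\sum_kc_k(\mathbb I_{\{U_i(k)\le t_k\}}-t_k)$, whose variance is $\sum_kc_k^2t_k(1-t_k)$ by pairwise independence. Almost surely, for all $\mathbf c\in\mathbb Q^d$ and all $\mathbf t\in\mathbb Q^d\cap[0,1]^d$,
$$\limsup_{n\to\infty}\sum_kc_kf_{n;k}(t_k)=\Big\{\sum_kc_k^2t_k(1-t_k)\Big\}^{1/2}.\tag{2.5}$$
Put $\sigma=\sqrt{\tau(1-\tau)}$ and $x=\sigma/\sqrt d$. Fix a sample point at which (2.5) holds, and at which Fact 2 and the four lemmas hold for every $k$, Lemma 2.2 being taken with these $\tau$ and $x$. The rest of the argument is deterministic.

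*The upper bound.* By (1.2), (2.1) and the boundedness of the $f_{n;k}$, uniformly in $t$,
$$R_{n;k}(t)^2\le|f_{n;k}(t)|+o(1).\tag{2.6}$$
Taking the $2^d$ vectors $\mathbf c\in\{-1,1\}^d$ in (2.5), we obtain
$$\sum_k|f_{n;k}(t_k)|\le\Big\{\sum_kt_k(1-t_k)\Big\}^{1/2}+o(1)\tag{2.7}$$
on each finite grid $\{0,1/m,\dots,1\}^d$. By Lemma 1.1 and the uniform continuity of the main term on the right, (2.7) holds uniformly on $[0,1]^d$.

Let $\rho=(d^{-1}\sum_kt_k^2)^{1/2}\in[0,1]$. Fact 4 with $y_k=t_k^2$, and the inequality $\sum_kt_k\le d\rho$, give
$$\sum_kw_k(\mathbf t)^2\le d\rho^{2d-2},\qquad\sum_kt_k(1-t_k)\le d\rho(1-\rho).\tag{2.8}$$
By the Cauchy–Schwarz inequality and (2.6)–(2.8), uniformly in $\mathbf t$,
$$\begin{aligned}T_n(\mathbf t)^2&\le\Big\{\sum_kw_k(\mathbf t)^2\Big\}\Big\{\sum_kR_{n;k}(t_k)^2\Big\}\\&\le d\rho^{2d-2}\{d\rho(1-\rho)\}^{1/2}+o(1)=g(\rho)^2+o(1).\end{aligned}$$
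As $g(\rho)\le g(\tau)$, this is the upper bound in (2.4).

*The lower bound.* The vectors $(f_{n;1}(\tau),\dots,f_{n;d}(\tau))$ are bounded, and $\tau$ is rational. By (2.5) with $\mathbf c=(1,\dots,1)$, they converge along some subsequence to a vector $\mathbf v$ with $\sum_kv_k=\sigma\sqrt d$. By (2.5) again, $\mathbf c\cdot\mathbf v\le\sigma|\mathbf c|$ for all $\mathbf c\in\mathbb Q^d$, where $|\cdot|$ is the Euclidean norm. Hence $|\mathbf v|\le\sigma$, and
$$\sum_k(v_k-x)^2=|\mathbf v|^2-2\sigma^2+\sigma^2\le0.$$
Thus $f_{n;k}(\tau)\to x$ for every $k$ along this subsequence, to which we now restrict $n$.

Let $s_{n;k}\to\tau$ be the points given by Lemma 2.2 for the $k$th coordinate. By Lemma 1.1, $f_{n;k}(s_{n;k})\to x$, and so, by (1.2),
$$Q_{n;k}(s_{n;k})=s_{n;k}-xh_n+o(h_n).$$
By (2.1), a shift of size $o(h_n)$ changes $S_{n;k}$ by $o(r_n)$. Therefore (1.2) and (2.3) give
$$R_{n;k}(s_{n;k})=\frac{S_{n;k}(s_{n;k})-S_{n;k}(s_{n;k}-xh_n)}{r_n}+o(1)\ge\sqrt x+o(1).$$
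Each weight $w_k(s_{n;1},\dots,s_{n;d})$ tends to $\tau^{d-1}$. It follows that
$$T_n(s_{n;1},\dots,s_{n;d})\ge d\,\tau^{d-1}\sqrt x+o(1)=g(\tau)+o(1)$$
along the subsequence. This proves (2.4), and with it Theorem 1.1. □

**Remark 2.1.** The inequalities (2.8) also settle a point that needs further argument in [3, §2.3]. There, the equality of the coordinates of a maximizer is inferred from the equality of the numbers $t_k\psi'(t_k)\psi(t_k)^{1/3}$, where $\psi(t)=t^{-3/4}(1-t)^{1/4}$. However,
$$t\psi'(t)\psi(t)^{1/3}=-\frac{3-2t}{4t(1-t)^{2/3}}$$
tends to $-\infty$ at both ends of $(0,1)$, so it is not one-to-one. The proof above confirms that the constant stated in [3] is correct.
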